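\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\tm}{\widetilde{\mu}}

\begin{document}

\begin{center}
{\large\bf THE EXACT TAIL CONDITION FOR ASYMPTOTIC NORMALITY\\[2pt]
IN NONPARAMETRIC REGRESSION WITH FUNCTIONAL DATA}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
A sample of $n$ random functions is recorded with noise on a grid, and their smooth mean is to be estimated. We determine which tail bounds allow an estimator that is asymptotically normal in the supremum norm. The Gaussian limit is assumed to be continuous, as it must be. Nothing is assumed about the sample paths, and the measurement errors need only have a bounded covariance matrix. We construct an estimator that is asymptotically normal whenever the pointwise tails of the random functions are $O(1/(u^2\log u))$. Under any weaker tail bound, no estimator is even $\sqrt n$-consistent for all laws. For regular bounds below the threshold we find the best possible rate, and the same estimator attains it. We also give a necessary and sufficient condition for the asymptotic normality of the local polynomial estimator under $2+\epsilon$ moments. Simultaneous confidence bands and a goodness-of-fit test are derived.
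\end{quotation}

\section{Introduction}

Simultaneous confidence bands (SCB) for the mean $\mu$ of a random function $\mu+Z$ are usually derived from a functional central limit theorem (CLT). Such a theorem says that the estimation error, multiplied by $\sqrt n$, converges in the space of continuous functions to a Gaussian process with the covariance $R$ of $Z$. It can only hold if this Gaussian process is continuous, in which case $Z$ is called {\it pregaussian}. This paper asks what else is needed.

For curves observed with noise on a common grid, Degras (2011, Theorem 1) proved the functional CLT for the local linear estimator in dimensions one and two. He assumed Gaussian errors and H\"older continuous paths with a square integrable H\"older constant. Cao, Yang and Todem (2012) built bands from splines. Berger, Hermann and Holzmann (2025) extended the CLT to every dimension and every smoothness of $\mu$, and found the minimax rates. Their CLT keeps the H\"older paths and takes the errors independent and sub-Gaussian.

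Path regularity has recently been removed from the construction of bands, by interpolating confidence intervals from a grid of polynomial size. Bastian and Kutta (2026) do this for partially observed time series with $\E\|Z\|_\infty^4<\infty$, and they characterize the validity of their bands in terms of the Gaussian limit. For independent curves, Bastian (2026) needs only a bounded Gaussian limit and $\E\|Z\|_\infty^{2+\epsilon}<\infty$; the Gaussian approximation step of his proof already works under a logarithmic moment of $\|Z\|_\infty$. Gaussian approximations for robust means of high-dimensional vectors (Liu and Lopes, 2024; Resende, 2024; Kock and Preinerstorfer, 2025) could be used in the same way. They require moments of order greater than two.

In empirical process theory, it is classical that a pregaussian process may fail the CLT (Ledoux and Talagrand, 1991, Chapter 10) and that smoothing can restore it (Radulovi\'c and Wegkamp, 2000; Gin\'e and Nickl, 2008). Mendelson and Zinn (2006) obtained a CLT under pregaussian conditions alone for a modified empirical process, and Bartl and Mendelson (2025) built a uniform mean estimator with Gaussian error bounds. Both constructions use a chaining scheme adapted to the $L_2$ geometry of the unknown law. This geometry is not available when $R$ is unknown.

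The present work finds the exact tail condition under which one can do without it. Suppose that $Z$ is pregaussian and that $\sup_x\PP(|Z(x)|>u)=O(1/(u^2\ell(u)))$, where $\ell$ is nondecreasing. We prove that an estimator satisfying the functional CLT for all such laws exists {\it if and only if} $\liminf_{u\to\infty}\ell(u)/\log u>0$. The estimator is explicit. It tolerates arbitrary errors with a bounded covariance matrix, and it needs no more design points than in the case of Gaussian errors. Below the threshold, for regular $\ell$, it attains the best possible rate $\{r_n/(n\log r_n)\}^{1/2}$, where $r_n=\log n/\ell(n)$. We are not aware of earlier work that identifies this threshold or these rates.

Section 2 describes the model and the estimators. Section 3 states the main results, and Section 4 applies them to SCB and to a goodness-of-fit test. Section 5 discusses limitations. All proofs are in the Appendix.

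\section{Model and estimators}

Let $d\ge1$. We observe
\begin{equation}\label{model}
Y_{ij}=\mu(x_j)+Z_i(x_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le p,
\end{equation}
where $x_j\in[0,1]^d$ and the $Z_i$ are copies of a centered process $Z$ with finite covariance function $R$. The law of $Z$ is fixed, while the design and the law of the errors may change with $n$. We write $\G(0,R)$ for a centered Gaussian process with covariance $R$, and $\|\cdot\|$ for the maximum norm of $\mathbb R^d$. Our assumptions are as follows.

\begin{itemize}
\item[(A.1)] For some $\alpha>0$, $\mu$ belongs to the H\"older space $\mathcal H^\alpha$: its partial derivatives of order $\lceil\alpha\rceil-1$ exist and are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$.
\item[(A.2)] $\G(0,R)$ has a version with continuous paths.
\item[(A.3)] The design is the product of $d$ sets of sizes $p_1,\dots,p_d$. The $v$th set consists of the quantiles of orders $(j-0.5)/p_v$, $1\le j\le p_v$, of a fixed continuous positive density on $[0,1]$.
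\item[(A.4)] $n^{1/(2\alpha)}=o(\min_vp_v)$ and $n^{d/(2\alpha)}\log n=o(p)$.
\item[(A.5)] With $\varepsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{ip})^\top$, the pairs $(Z_i,\varepsilon_i)$ are independent and identically distributed. The vector $\varepsilon_i$ is centered, and the largest eigenvalue of its covariance matrix $\mathbf V$ is bounded in $n$.
\end{itemize}
The errors of one curve may depend on each other and on the curve.

We first smooth each curve by a local polynomial. Let $K\ge0$ be a Lipschitz kernel that vanishes outside $[-1,1]^d$, with $K(0)>0$. Let $\Phi(u)$ be the vector of monomials in $u\in\mathbb R^d$ of degree less than $\alpha$. Given bandwidths $h=(h_1,\dots,h_d)$, put $|h|=\prod_vh_v$ and $u_j=(x_j-x)/h$, componentwise. Define
\begin{equation}\label{weights}
W_j(x)=\frac{\Phi(0)^\top\mathbf B(x)^{-1}\Phi(u_j)K(u_j)}{p|h|},\qquad
\mathbf B(x)=\frac1{p|h|}\sum_{j=1}^pK(u_j)\Phi(u_j)\Phi(u_j)^\top,
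\end{equation}
and
\[
\hm_i(x)=\sum_{j=1}^pW_j(x)Y_{ij},\qquad \hm(x)=\frac1n\sum_{i=1}^n\hm_i(x).
\]
For $\alpha=2$, $\hm$ is the local linear estimator of Degras (2011). We always choose $h$ so that
\begin{equation}\label{band}
n\|h\|^{2\alpha}\to0,\qquad \frac{p|h|}{\log n}\to\infty,\qquad \min_vp_vh_v\ge c_0 .
\end{equation}
The constant $c_0$, given by Lemma \ref{lem:w}, ensures that the weights are well defined. Such bandwidths exist exactly when (A.4) holds: take $h_v=\epsilon_nn^{-1/(2\alpha)}$ with $\epsilon_n\to0$ slowly.

Our estimator clips the smoothed curves before averaging them. Fix $\kappa>1/(2\min(\alpha,1))$, and let $m=\lceil n^\kappa\rceil$ and $\T=\{0,1/m,\dots,1\}^d$. For a function $f$ on $\T$, let $\|f\|_\T=\max_{\T}|f|$ and let $\I f$ be its piecewise multilinear interpolant. Put $\psi_T(u)=\max(-T,\min(u,T))$ and consider the clipping levels
\[
T_k=\frac{2^k\sqrt n}{\log n},\qquad k\in\mathcal K=\{0,1,\dots,\lceil\log_2\log n\rceil\}\cup\{\infty\}.
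\]
\begin{enumerate}
\item For $t\in\T$, let $M(t)$ be the sample median of $\hm_1(t),\dots,\hm_n(t)$, and set
\[
X_{ik}(t)=M(t)+\psi_{T_k}\big(\hm_i(t)-M(t)\big),\qquad \theta_k(t)=\frac1n\sum_{i=1}^nX_{ik}(t).
\]
In particular $\theta_\infty=\hm$ on $\T$.
\item Let $\delta_k$ be the $\|\cdot\|_\T$ distance between the averages of $X_{ik}-X_{i0}$ over $i\le n/2$ and over $i>n/2$. Put $\Delta_k=\max_{l\le k}\delta_l$ for finite $k$, and $\Delta_\infty=\delta_\infty$.
\item Let $\widehat k$ be the smallest minimizer over $\mathcal K$ of
\[
Q(k)=4\Delta_k+\max_{l\in\mathcal K,\ l\ge k}\big(\|\theta_l-\theta_k\|_\T-4\Delta_l\big)_+ ,
\]
and define $\tm=\I\theta_{\widehat k}$.
\end{enumerate}
The estimator $\tm$ uses no information on $R$, on $\mathbf V$ or on the tails. Clipping is a standard device in robust mean estimation (see Catoni, 2012). Step 3 is the rule of Goldenshluger and Lepski (2011), with a half-sample penalty in the manner of Bartlett, Boucheron and Lugosi (2002). The interpolation follows Bastian and Kutta (2026).

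\section{Functional asymptotic normality}

Weak convergence is understood in $C([0,1]^d)$ with the supremum norm $\|\cdot\|_\infty$. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (A.1)--(A.5) and \eqref{band} in model \eqref{model}. If
\begin{equation}\label{tail}
\sup_{x\in[0,1]^d}\PP(|Z(x)|>u)=O\Big(\frac1{u^2\log u}\Big)\qquad(u\to\infty),
\end{equation}
then $\sqrt n(\tm-\mu)$ converges weakly to $\G(0,R)$. The same conclusion holds without \eqref{tail} whenever $\sqrt n(\hm-\mu)$ converges weakly to $\G(0,R)$.
\end{theorem}

By its last sentence, the theorem also applies wherever Theorem 1 of Degras (2011) does. We next show that \eqref{tail} cannot be weakened, whatever the estimator. For a nondecreasing function $\ell:[0,\infty)\to[1,\infty)$, put $r_n=\log n/\ell(n)$ and consider the condition
\begin{equation}\label{taill}
\sup_{x\in[0,1]^d}\PP(|Z(x)|>u)=O\Big(\frac1{u^2\ell(u)}\Big)\qquad(u\to\infty).
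\end{equation}

\begin{theorem}\label{thm:sharp}
(a) Suppose that $\ell(u)\to\infty$ and $\limsup r_n=\infty$. Let $(\check\mu_n)$ be any sequence of estimators based on the entire curves $\mu+Z_i$, $i\le n$, observed without error. Then there exist $\mu$ satisfying (A.1) and a continuous process $Z$ satisfying (A.2), with
\[
\E\|Z\|_\infty^2<\infty\qquad\text{and}\qquad\PP(\|Z\|_\infty>u)=O\Big(\frac1{u^2\ell(u)}\Big),
\]
such that, along a subsequence on which $r_n\to\infty$,
\[
\PP\Big(\sqrt n\,\|\check\mu_n-\mu\|_\infty\ge c\sqrt{r_n/\log r_n}\Big)\to1 .
\]
The constant $c>0$ depends only on $\alpha$.

(b) Suppose that $r_n\to\infty$ and $\ell(u^2)=O(\ell(u))$. Under (A.1)--(A.5), \eqref{band} and \eqref{taill},
\[
\sqrt n\,\|\tm-\mu\|_\infty=O_P\big(\sqrt{r_n/\log r_n}\big).
\]
\end{theorem}

If $\liminf\ell(u)/\log u=0$, part (a) applies to $\max\{\ell(u),(\log(1+u))^{1/2}\}$. Together with Theorem \ref{thm:main}, this gives the announced characterization.

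\begin{corollary}\label{cor:iff}
Fix $\alpha$, $\ell$ and a design satisfying (A.3)--(A.4). The following are equivalent.
\begin{itemize}
\item[(i)] There are estimators $\check\mu_n$ such that $\sqrt n(\check\mu_n-\mu)$ converges weakly to $\G(0,R)$ in every model satisfying (A.1), (A.2), (A.5) and \eqref{taill}.
\item[(ii)] There are estimators $\check\mu_n$ such that $\|\check\mu_n-\mu\|_\infty=O_P(n^{-1/2})$ in every such model.
\item[(iii)] $\liminf_{u\to\infty}\ell(u)/\log u>0$.
\end{itemize}
\end{corollary}

The same tools tell us when clipping can be omitted. The criterion resembles that of Pisier and Zinn (1978) for the CLT in $L_q$ spaces.

\begin{theorem}\label{thm:lin}
Assume (A.1)--(A.5), \eqref{band}, and $\min_vh_v\ge n^{-C}$ for some $C$. Suppose that $\sup_x\E|Z(x)|^q$ and $\sup_{n,j}\E|\varepsilon_{1j}|^q$ are finite for some $q>2$. Then $\sqrt n(\hm-\mu)$ converges weakly to $\G(0,R)$ if and only if
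\begin{equation}\label{negl}
\max_{i\le n}\|\hm_i-\mu\|_\infty=o_P(\sqrt n).
\end{equation}
Condition \eqref{negl} holds if $n^{q/2-1}|h|\to\infty$, which is compatible with \eqref{band} when $q>2+d/\alpha$.
\end{theorem}

\noindent{\it Remarks.}
\begin{enumerate}
\item {\it Regularity of $Z$.} Assumption (A.2) is necessary for the conclusion of Theorem \ref{thm:main}, and it involves $R$ only. It holds whenever $R$ is H\"older continuous, for instance for a centered Poisson process. It also holds for $Z(x)=g|x-U|^{-1/4}$ on $[0,1]$, with $g$ a random sign and $U$ uniform and independent of $g$, because $\E(Z(x)-Z(x'))^2\le C|x-x'|^{1/2}$. This process has bounded third moments, so Theorems \ref{thm:main} and \ref{thm:lin} apply to it, although $\|Z\|_\infty=\infty$ almost surely.

\item {\it Moments.} Condition \eqref{tail} holds if $\sup_x\E\{Z(x)^2\log(2+|Z(x)|)\}<\infty$. By contrast, for $a<1$, even the condition $\E\{\|Z\|_\infty^2\log^a(2+\|Z\|_\infty)\}<\infty$ does not allow $\sqrt n$-consistent estimation; see the end of Section B.2. Taking $\ell=1$ in Theorem \ref{thm:sharp}(b) shows that, with no tail condition at all, $\tm$ has the rate $\{\log n/(n\log\log n)\}^{1/2}$.

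\item {\it Measurement errors.} Degras (2011, Remark 4) notes that without normality his bandwidth condition becomes $\sqrt p\,|h|\to\infty$. For $\hm$ this is unavoidable under (A.5). Let $Z=0$. With probability $1/n$, let $\varepsilon_i$ have one entry $\pm\sqrt{np}$, with uniform sign and position, and let all other entries be zero. Then $\mathbf V$ is the identity. With probability tending to $1/e$ exactly one $\varepsilon_i$ is nonzero, and then $\sqrt n\|\hm-\E\hm\|_\infty\ge c/(\sqrt p\,|h|)$ by Lemma \ref{lem:w}. Under \eqref{band}, $\hm$ therefore needs $p\gg n^{d/\alpha}$, whereas $\tm$ needs only $p\gg n^{d/(2\alpha)}\log n$.

\item {\it Joint growth of $n$ and $p$.} The orders in (A.4) are the critical ones even for independent Gaussian errors. Indeed, for Lipschitz design densities, the minimax risk over a H\"older ball is at least of order $\max\{(\min_vp_v)^{-\alpha},(\log(np)/(np))^{\alpha/(2\alpha+d)}\}$ (Berger et al., 2025, Theorem 2).

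\item {\it Choice of the clipping level.} Under \eqref{tail}, the clipping bias of $\sqrt n\,\theta_k$ is $O(2^{-k})$. The additional fluctuation of $\sqrt n\,\theta_k$ over that of $\sqrt n\,\theta_0$ vanishes for each fixed $k$, at a speed that depends on the law of $Z$. The proof thus calls for $k\to\infty$ at a slow and unknown rate, which is why $k$ is chosen from the data.
\end{enumerate}

\section{Applications}

\subsection{Simultaneous confidence bands for $\mu$}

We calibrate the bands with the residuals $\widehat\zeta_i=X_{i0}-\theta_0$ at the lowest clipping level. Let $g_1,\dots,g_n$ be independent symmetric random signs, independent of the data, and define
\[
\widehat\sigma^2=\I\Big(\frac1n\sum_{i=1}^n\widehat\zeta_i^{\,2}\Big),\qquad
\nu^*=\I\Big(\frac1{\sqrt n}\sum_{i=1}^ng_i\widehat\zeta_i\Big).
\]
For $\gamma\in(0,1)$, let $c_\gamma$ be the $(1-\gamma)$-quantile of $\|\nu^*/\widehat\sigma\|_\infty$ given the data.

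\begin{theorem}\label{thm:scb}
Assume the conditions of Theorem \ref{thm:main}, and that $\sigma^2(x)=R(x,x)>0$ for all $x$. Then $c_\gamma$ converges in probability to the $(1-\gamma)$-quantile of $\|\G(0,R)/\sigma\|_\infty$, and
\[
\PP\Big(|\tm(x)-\mu(x)|\le c_\gamma\frac{\widehat\sigma(x)}{\sqrt n}\ \text{ for all }x\in[0,1]^d\Big)\to1-\gamma,
\]
uniformly over $\mu$ in bounded subsets of $\mathcal H^\alpha$.
\end{theorem}

The bands have the same asymptotic width as those for Gaussian curves observed everywhere without noise.

\subsection{A goodness-of-fit test for parametric models}

A supremum norm test like that of Degras (2011, Section 4.2) is valid under the same conditions. Let $\mathcal M$ be a finite-dimensional subspace of $\mathcal H^\alpha$, and let $P$ be the $L_2$ projection onto it. Let $c'_\gamma$ be the $(1-\gamma)$-quantile of $\|\nu^*-P\nu^*\|_\infty$ given the data. We reject the hypothesis $\mu\in\mathcal M$ when $\sqrt n\|\tm-P\tm\|_\infty>c'_\gamma$.

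\begin{corollary}\label{cor:gof}
Assume the conditions of Theorem \ref{thm:main}, and that $\G(0,R)$ is not almost surely in $\mathcal M$. The test has asymptotic level $\gamma$. Its power tends to one along every sequence of means that is bounded in $\mathcal H^\alpha$ and satisfies $\sqrt n\|\mu-P\mu\|_\infty\to\infty$.
\end{corollary}

\section{Discussion}

Neither smooth paths nor Gaussian errors are needed for functional asymptotic normality. When the Gaussian limit is continuous, the remaining obstacle comes from rare, tall spikes. A spike that appears at the same place in fewer than about $\log n$ curves may reflect a feature of the mean, or it may be a coincidence among polynomially many places. The data cannot tell these cases apart. Condition \eqref{tail} makes their difference negligible at the scale $n^{-1/2}$.

Our limit theorems are uniform in $\mu$ but not in the law of $Z$. They concern independent, identically distributed curves on a common design, so they do not cover the time series of Bastian and Kutta (2026). We do not know the tail threshold under serial dependence. We have not studied the finite-sample behavior of $\tm$, and the constant 4 in the selection rule has not been optimized.

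\appendix

\section{Proof of Theorem \ref{thm:main}}

Section A.1 treats the smoothing step. Section A.2 proves a maximal inequality and deduces the CLT for the centered, clipped curves. Section A.3 bounds the cost of selecting the clipping level, and Section A.4 shows that this cost vanishes. No tail condition is used before Section A.4.

The constants $c,C>0$ do not depend on $n$ or $k$, and $n$ is taken large. We write $\|\cdot\|_2$ for the norm of $L_2(\PP)$, and $\omega(f,\delta)$ for the supremum of $|f(t)-f(t')|$ over points of the domain of $f$ with $\|t-t'\|\le\delta$. The size $N$ of $\T$ satisfies $\log N\le C\log n$.

\subsection{The smoothed curves}

\begin{lemma}\label{lem:w}
Under (A.3) there is $c_0$ such that the following holds when $\|h\|\le1/2$ and $\min_vp_vh_v\ge c_0$. The weights \eqref{weights} are well defined, reproduce polynomials of degree less than $\alpha$, and vanish if $\|x_j-x\|>\|h\|$. Moreover $W_j(x_j)\ge c/(p|h|)$ and
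\[
|W_j(x)|\le\frac C{p|h|},\qquad\sum_j|W_j(x)|\le C,\qquad|W_j(x)-W_j(x')|\le\frac{C\|x-x'\|}{p|h|\min_vh_v}.
\]
\end{lemma}

\begin{proof}
These facts are standard; compare Lemma 1 of Degras (2011) and Lemma 1 of Berger et al.\ (2025). Choose $a\in(0,1]$ such that $K\ge K(0)/2$ on $[-a,a]^d$, and fix $x$. For each $v$, one of the intervals $[0,a]$ and $[-a,0]$, say $I_v$, satisfies $x^{(v)}+h_vI_v\subset[0,1]$. By (A.3), the distinct $v$th coordinates $u$ of the $u_j$ that fall in $I_v$ cut it into pieces of length at most $C/(p_vh_v)$. If $f$ is a univariate polynomial of degree less than $\alpha$ with a unit coefficient vector, comparison with a Riemann sum gives
\[
c\le\int_{I_v}f^2\le\frac C{p_vh_v}\Big(1+\sum_uf(u)^2\Big).
\]
For $c_0$ large, the matrices $\big((p_vh_v)^{-1}\sum_uu^{i+i'}\big)_{0\le i,i'<\alpha}$ therefore have eigenvalues bounded away from zero. The matrix $\mathbf B(x)$ dominates $K(0)/2$ times a principal submatrix of their Kronecker product, so $\mathbf B(x)^{-1}$ is bounded.

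At most $Cp|h|$ of the $u_j$ lie in $[-1,1]^d$, and $K\Phi$ and $K\Phi\Phi^\top$ are bounded and Lipschitz. Hence $\mathbf B$ is bounded and has Lipschitz constant at most $C/\min_vh_v$. All the claims now follow from \eqref{weights}.
\end{proof}

Put $\mu_n=\E\hm$ and
\[
\xi_i(x)=\hm_i(x)-\mu_n(x)=\sum_jW_j(x)Z_i(x_j)+e_i(x),\qquad e_i(x)=\sum_jW_j(x)\varepsilon_{ij}.
\]
The value $\I f(x)$ is a convex combination of values of $f$ at nodes within $1/m$ of $x$. Taylor's formula, Lemma \ref{lem:w} and \eqref{band} thus give
\begin{equation}\label{bias}
\|\mu_n-\mu\|_\infty+\|\I\mu_n-\mu\|_\infty\le C\big(\|h\|^\alpha+m^{-\min(\alpha,1)}\big)=o(n^{-1/2}),
\end{equation}
uniformly on bounded subsets of $\mathcal H^\alpha$. By (A.5),
\begin{equation}\label{noise}
\lambda_n:=\sup_x\E e_1(x)^2\le C\sup_x\sum_jW_j(x)^2\le\frac C{p|h|}=o\Big(\frac1{\log n}\Big).
\end{equation}

Let $G$ be a continuous version of $\G(0,R)$. By Fernique's theorem $\E\|G\|_\infty^2<\infty$. Dominated convergence then shows that, as $\delta\to0$,
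\[
\E\,\omega(G,\delta)\to0,\qquad\rho(\delta):=\sup_{\|x-x'\|\le\delta}\|Z(x)-Z(x')\|_2\to0 .
\]
The functions $x\mapsto\|(|Z(x)|-T)_+\|_2$ are thus continuous, and they decrease to zero as $T\to\infty$. By Dini's theorem they do so uniformly. Since $\|\xi_1(x)-Z_1(x)\|_2\le C\rho(\|h\|)+\sqrt{\lambda_n}$, we obtain
\begin{equation}\label{ui}
\sup_x\|\xi_1(x)-Z_1(x)\|_2\to0,\qquad\eta_n:=\sup_x\|(|\xi_1(x)|-T_0)_+\|_2\to0 .
\end{equation}

Let $\Gamma$ be a centered Gaussian vector indexed by $\T$ with the covariance of $\xi_1$. It can be written $\Gamma(t)=\sum_jW_j(t)G_j+e^\circ(t)$, where $((G_j),e^\circ)$ is centered Gaussian with the covariance of $((Z_1(x_j)),e_1)$. The vector $(G_j)$ has the law of $(G(x_j))$, and $|\sum_jW_j(t)G(x_j)-G(t)|\le C\omega(G,\|h\|)$. Also $\E\|e^\circ\|_\T\le(2\lambda_n\log 2N)^{1/2}\to0$ by \eqref{noise}. Therefore
\begin{equation}\label{gauss}
\limsup_{n\to\infty}\E\,\omega(\Gamma,\delta)\le\E\,\omega(G,\delta)\qquad\text{for every }\delta>0 .
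\end{equation}

\subsection{A maximal inequality}

Let $V_1,\dots,V_n$ be independent and centered, with $|V_i|\le b$ and $\|V_i\|_2\le\varsigma$. The following form of Bennett's inequality holds for all $u>0$ and $s\ge1$:
\begin{equation}\label{bennett}
\PP\Big(\Big|\frac1{\sqrt n}\sum_iV_i\Big|>e^s\varsigma\sqrt u+\frac{bu}{s\sqrt n}\Big)\le2e^{-u}.
\end{equation}
Indeed $e^y\le1+y+y^2e^{|y|}/2$, so the log-Laplace transform of the normalized sum at $\pm z$ is at most $z^2\varsigma^2e^s/2$ for $0<z\le s\sqrt n/b$. The absolute value of the sum thus exceeds $u/z+z\varsigma^2e^s/2$ with probability at most $2e^{-u}$. Take $z=\min(\sqrt u/\varsigma,s\sqrt n/b)$ and use $1+e^s/2\le e^s$.

We combine \eqref{bennett} with Talagrand's generic chaining. The free parameter $s$ is what allows $O$ rather than $o$ in \eqref{tail}.

\begin{lemma}\label{lem:chain}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ random vectors indexed by a set of $N$ points, with $|\zeta_i(t)|\le T$. Put $\nu=n^{-1/2}\sum_i(\zeta_i-\E\zeta_i)$ and $D(t,t')=\|\zeta_1(t)-\zeta_1(t')\|_2$. Suppose that the index set is partitioned into $J$ cells, and that there is a centered Gaussian vector $\Gamma$ such that, on each cell $E$,
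\[
D(t,t')\le\|\Gamma(t)-\Gamma(t')\|_2\quad(t,t'\in E),\qquad\E\max_{t\in E}\Gamma(t)\le w .
\]
Then, for all $\rho\ge0$ and $s\ge1$, and with a universal constant $C$,
\[
\E\max_{D(t,t')\le\rho}|\nu(t)-\nu(t')|\le C\Big\{e^s\big(w+\rho\sqrt{\log2J}\big)+\frac{T\log2N}{s\sqrt n}\Big\}.
\]
If $\max_t\|\zeta_1(t)\|_2\le\rho$, the same bound holds for $\E\max_t|\nu(t)|$.
\end{lemma}

\begin{proof}
By the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1), each cell $E$ has subsets $E_l$, $l\ge0$, of size at most $2^{2^l}$, such that
\[
\max_{t\in E}\sum_{l\ge0}2^{l/2}\min_{t'\in E_l}\|\Gamma(t)-\Gamma(t')\|_2\le C\,\E\max_{t\in E}\Gamma(t).
\]
Let $l_0\le l_1$ be the least nonnegative integers with $2^{2^{l_0}}\ge J$ and $2^{2^{l_1}}\ge N$. For $t\in E$ and $l_0\le l<l_1$, let $\pi_lt$ be a point of $E_l$ closest to $t$ for $D$. Put $\pi_{l_1}t=t$. Then $\pi_l$ takes at most $2^{2^{l+1}}$ values, and
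\begin{equation}\label{mm}
\sum_{l=l_0}^{l_1}2^{l/2}D(t,\pi_lt)\le Cw\qquad\text{for all }t .
\end{equation}

Consider the pairs $(\pi_{l_0}t,\pi_{l_0}t')$ at level $l_0$, and the pairs $(\pi_lt,\pi_{l-1}t)$ at each level $l\in(l_0,l_1]$. Level $l$ has at most $2^{2^{l+2}}\le\exp(3\cdot2^l)$ pairs. Apply \eqref{bennett} to the increment of $\nu$ over each pair, with $b=4T$, $u=y2^l$ and $y\ge4$. All the resulting bounds hold outside an event of probability at most $2\sum_{l\ge0}\exp(-(y-3)2^l)\le Ce^{-y}$.

If $D(t,t')\le\rho$, then $2^{l_0/2}D(\pi_{l_0}t,\pi_{l_0}t')\le Cw+2^{l_0/2}\rho$ by \eqref{mm}. Summing along the chains of $t$ and $t'$, and using \eqref{mm} again, we get outside that event
\[
|\nu(t)-\nu(t')|\le Cy\Big\{e^s\big(w+2^{l_0/2}\rho\big)+\frac{T2^{l_1}}{s\sqrt n}\Big\}.
\]
Since $2^{l_0}\le C\log2J$ and $2^{l_1}\le C\log2N$, integration in $y$ proves the first claim. For the second, add a one-point cell on which $\zeta_i=\Gamma=0$.
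\end{proof}

For $k\in\mathcal K$, define on $\T$
\[
\zeta_{ik}=\psi_{T_k}(\xi_i),\qquad\nu_k=\frac1{\sqrt n}\sum_i(\zeta_{ik}-\E\zeta_{ik}).
\]
We claim that
\begin{equation}\label{base}
\I\nu_0\ \text{ converges weakly to }G .
\end{equation}
By \eqref{ui} and the $L_2$ continuity of $Z$, we have $\|\I\nu_0(x)-n^{-1/2}\sum_iZ_i(x)\|_2\to0$ for each $x$. The finite-dimensional laws therefore converge.

For tightness, split $\T$ into at most $J(\delta)=\lceil1/\delta\rceil^d$ cells of diameter at most $\delta$. As $\psi_{T_0}$ is 1-Lipschitz, Lemma \ref{lem:chain} applies with the vector $\Gamma$ of Section A.1 and $w=\E\,\omega(\Gamma,\delta)$. By \eqref{ui} and \eqref{gauss},
\[
\limsup_{n\to\infty}\E\,\omega(\nu_0,\delta')\le C\Big\{e^s\big(\E\,\omega(G,\delta)+\rho(\delta')\sqrt{\log2J(\delta)}\big)+\frac1s\Big\}.
\]
Let $\delta'\to0$, then $\delta\to0$, then $s\to\infty$. Since $\omega(\I\nu_0,\delta')\le\omega(\nu_0,\delta'+2/m)$, the sequence $\I\nu_0$ is tight. This proves \eqref{base}.

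\subsection{Selection of the clipping level}

The first lemma allows us to replace the median by $\mu_n$.

\begin{lemma}\label{lem:med}
$\displaystyle\max_{k\in\mathcal K}\max_{t\in\T}\sum_i|X_{ik}(t)-\mu_n(t)-\zeta_{ik}(t)|=O_P(\log^2n)$.
\end{lemma}

\begin{proof}
Choose a constant $C_1>2\sup_{n,x}\|\xi_1(x)\|_2$, so that $\PP(|\xi_1(t)|>C_1)\le1/4$. By Hoeffding's inequality, $\|M-\mu_n\|_\T\le C_1$ with probability at least $1-Ne^{-n/8}$. Now $X_{ik}(t)-\mu_n(t)$ is the projection of $\xi_i(t)$ on the interval with center $M(t)-\mu_n(t)$ and radius $T_k$. On the above event it differs from $\zeta_{ik}(t)$ by at most $C_1$, and it equals $\zeta_{ik}(t)$ when $|\xi_i(t)|\le T_0/2$.

The number $L(t)$ of indices $i$ with $|\xi_i(t)|>T_0/2$ is binomial, with mean at most $C_1^2\log^2n$. Jensen's inequality gives
\[
\E\max_tL(t)\le\log\sum_t\E e^{L(t)}\le\log N+(e-1)C_1^2\log^2n .\qedhere
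\]
\end{proof}

The second lemma is the classical symmetrization argument (van der Vaart and Wellner, 1996, Lemma 2.3.7), applied along nested sets. Its bound does not depend on the number of sets.

\begin{lemma}\label{lem:split}
Let $S,S'$ be independent random vectors indexed by a finite set $F$, with $\max_f\|S'(f)\|_2\le\varsigma$. Let $F_0\subset F_1\subset\dots\subset F$ and $\epsilon>0$. With probability at least $1-6\varsigma^2/\epsilon^2$,
\[
\max_{F_k}|S|\le\max\Big(\epsilon,\ 4\max_{F_k}|S-S'|\Big)\qquad\text{for all }k .
\]
\end{lemma}

\begin{proof}
Condition on $S$. For $j\ge0$, let $k_j$ be the first $k$, if there is one, with $\max_{F_k}|S|>2^j\epsilon$. Choose $f_j\in F_{k_j}$ with $|S(f_j)|>2^j\epsilon$. By Chebyshev's inequality, $|S'(f_j)|\le2^{j-1}\epsilon$ for all these $j$, outside an event of probability at most $\sum_{j\ge0}4^{1-j}\varsigma^2/\epsilon^2\le6\varsigma^2/\epsilon^2$. Outside this event, suppose that $2^j\epsilon<\max_{F_k}|S|\le2^{j+1}\epsilon$. Then $f_j\in F_k$ and $|S(f_j)-S'(f_j)|>2^{j-1}\epsilon\ge\max_{F_k}|S|/4$.
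\end{proof}

Let $S_k$ and $S'_k$ be $\sqrt n$ times the averages of $\zeta_{ik}-\zeta_{i0}-\E(\zeta_{ik}-\zeta_{i0})$ over $i\le n/2$ and over $i>n/2$. They are independent. Since $|\zeta_{ik}-\zeta_{i0}|\le(|\xi_i|-T_0)_+$, their coordinates have variances at most $3\eta_n^2$. Define
\[
D_k=\max_{l\le k}\|S_l-S_l'\|_\T\quad(k<\infty),\qquad D_\infty=\|S_\infty-S'_\infty\|_\T,
\]
\[
\beta_k=\sqrt n\,\max_{t\in\T}\E(|\xi_1(t)|-T_k)_+ .
\]
The sequence $\beta_k$ is nonincreasing, $\beta_\infty=0$, and $\sqrt n\|\E\zeta_{1k}\|_\T\le\beta_k$.

\begin{lemma}\label{lem:oracle}
$\displaystyle\big\|\sqrt n(\tm-\mu)-\I\nu_0\big\|_\infty\le5\min_{k\in\mathcal K}(4D_k+\beta_k)+o_P(1)$.
\end{lemma}

\begin{proof}
All the terms $o_P(1)$ below are uniform in $k,l\in\mathcal K$. Apply Lemma \ref{lem:split} to the sets $\{0,\dots,k\}\times\T$ with $k$ finite, and separately to $\{\infty\}\times\T$. Then do the same with $S$ and $S'$ exchanged. As $\eta_n\to0$, both $\|S_k\|_\T$ and $\|S_k'\|_\T$ are at most $4D_k+o_P(1)$. The same bound holds for $\nu_k-\nu_0$, which is a convex combination of $S_k$ and $S'_k$.

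Lemma \ref{lem:med} now gives $\sqrt n\Delta_k=D_k+o_P(1)$ and
\begin{equation}\label{eachk}
\|\sqrt n(\theta_k-\mu_n)-\nu_0\|_\T\le4D_k+\beta_k+o_P(1).
\end{equation}
For $l\ge k$ it follows that $\sqrt n\|\theta_l-\theta_k\|_\T\le4D_l+4D_k+2\beta_k+o_P(1)$. Hence
\[
\sqrt n\,Q(k)\le8D_k+2\beta_k+o_P(1).
\]
By the definition of $Q$, $\|\theta_l-\theta_k\|_\T\le Q(k)+Q(l)$ for all $k,l$. In particular $\|\theta_{\widehat k}-\theta_k\|_\T\le2Q(k)$. Add this to \eqref{eachk}, interpolate, and use \eqref{bias}.
\end{proof}

\subsection{Control of the clipping bias and of the penalty}

Assume \eqref{taill}, and let $C_2$ be a bound on $\sum_j|W_j(x)|$. By convexity and the inequality $(|y|-T/2)_+\le y^2/(2T)$, we have for large $T$
\[
\E(|\xi_1(t)|-T)_+\le\sup_x\E\big(C_2|Z(x)|-T/2\big)_++\frac{\lambda_n}{2T}
\le\frac CT\Big\{\frac1{\ell(T/(2C_2))}+\lambda_n\Big\}.
\]
The last step integrates \eqref{taill} over $u>T/(2C_2)$. Thus, for finite $k$,
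\begin{equation}\label{beta}
\beta_k\le C2^{-k}\Big\{\frac{\log n}{\ell(n^{1/4})}+\lambda_n\log n\Big\}.
\end{equation}

For finite $l$, the function $\psi_{T_l}-\psi_{T_0}$ is 1-Lipschitz and bounded by $T_l$. Apply the second claim of Lemma \ref{lem:chain} to each half of the sample, with $\rho=\eta_n$ and the cells of Section A.2. For every $s\ge1$, this gives
\begin{equation}\label{pen}
\E\|S_l-S_l'\|_\T\le C\Big(e^sw_n+\frac{2^l}s\Big),\qquad
w_n=\inf_{\delta>0}\Big\{\E\,\omega(\Gamma,\delta)+\eta_n\sqrt{\log2J(\delta)}\Big\}.
\end{equation}
By \eqref{ui} and \eqref{gauss}, $w_n\to0$. Letting $n\to\infty$ and then $s\to\infty$, we see that $D_k=o_P(1)$ for each fixed finite $k$.

Under \eqref{tail}, the bounds \eqref{noise} and \eqref{beta} give $\beta_k\le C2^{-k}$. Each fixed $k$ belongs to $\mathcal K$ for large $n$, so $\min_k(4D_k+\beta_k)=o_P(1)$. The first assertion of Theorem \ref{thm:main} follows from Lemma \ref{lem:oracle} and \eqref{base}.

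Suppose instead that $\sqrt n(\hm-\mu)$ converges weakly to $G$. By \eqref{bias} and \eqref{base}, $\nu_\infty-\nu_0$ is asymptotically equicontinuous in probability on $\T$. Its variances are at most $\eta_n^2$, so $\|\nu_\infty-\nu_0\|_\T=o_P(1)$. Write $\nu_\infty-\nu_0=aS_\infty+(1-a)S'_\infty$, with $1/3\le a\le1/2$. Lemma \ref{lem:split}, applied to $aS_\infty$ and $-(1-a)S_\infty'$, shows that $\|S_\infty\|_\T=o_P(1)$. Hence $\|S'_\infty\|_\T$ and $D_\infty$ are $o_P(1)$ as well. We conclude by taking $k=\infty$ in Lemma \ref{lem:oracle}. \qed

\section{Proof of Theorem \ref{thm:sharp}}

\subsection{Upper bound}

The assumptions of part (b) and \eqref{beta} give $\beta_k\le C2^{-k}r_n$. Take $s=1+l/2$ in \eqref{pen} and sum over $l\le k$. Since $e^{1/2}<2$, we get $\E D_k\le C2^k/(k+1)$. Choose $k$ such that $2^k$ is of order $(r_n\log r_n)^{1/2}$. This $k$ lies in $\mathcal K$ because $r_n\le\log n$. Both $\beta_k$ and $\E D_k$ are then $O((r_n/\log r_n)^{1/2})$, and part (b) follows from Lemma \ref{lem:oracle} and \eqref{base}. \qed

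\subsection{Lower bound}

Rare large values are the usual source of lower bounds in mean estimation (see Devroye, Lerasle, Lugosi and Oliveira, 2016). Here we hide one spike among many less frequent ones, which together contribute little to the Gaussian limit. The notation of this subsection is local.

\medskip\noindent{\it Parameters.} Let $\epsilon_0=1/(8\lceil\alpha\rceil)$. For sample sizes $n_1<n_2<\cdots$, write $\ell_k=\ell(n_k)$ and
\[
N_k=\lceil n_k^{\epsilon_0}\rceil,\qquad q_k=r_{n_k}^{-2},\qquad
\Lambda_k=\frac{\epsilon_0\log n_k}{8\log r_{n_k}},\qquad
\pi_k=\frac{\Lambda_k}{n_k},\qquad H_k=(\pi_k\ell_k)^{-1/2}.
\]
Then
\begin{equation}\label{par}
\pi_kH_k^2=\frac1{\ell_k},\qquad
\pi_kH_k=\Big(\frac{\epsilon_0\,r_{n_k}}{8n_k\log r_{n_k}}\Big)^{1/2},\qquad
N_kq_k^{2\Lambda_k}\ge n_k^{\epsilon_0/2}.
\end{equation}
Recall that $r_n\le\log n$, $\limsup r_n=\infty$ and $\ell(n)\to\infty$. We can therefore choose the $n_k$ successively so that
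\[
\Lambda_k\ge k,\qquad\pi_1\le\tfrac12,\qquad\pi_{k+1}\le\pi_k/2,\qquad H_k<H_{k+1},\qquad H_k\le n_k,
\]
and
\begin{equation}\label{sparse}
\max\Big\{\pi_kH_k(2^kN_k)^{\lceil\alpha\rceil},\ \ell_k^{-1/2},\ r_{n_k}^{-1/2}\Big\}\le2^{-k}.
\end{equation}

\medskip\noindent{\it The curves.} All functions below depend on the first coordinate only. Split $(2^{-k},2^{1-k})$ into $N_k$ equal intervals, with centers $z_{kb}$, $1\le b\le N_k$. Let $\varphi_{kb}$ be a rescaled copy of a fixed $C^\infty$ bump with values in $[0,1]$, supported inside the $b$th interval, with $\varphi_{kb}(z_{kb})=1$. For a sequence $\tau=(\tau_k)$ with $\tau_k\in\{1,\dots,N_k\}$, define
\[
X=\sum_{k\ge1}A_kH_k\sum_{b=1}^{N_k}B_{kb}\varphi_{kb},\qquad\mu=\E X,\qquad Z=X-\mu .
\]
Here the $A_k$ and $B_{kb}$ are independent Bernoulli variables, with $\E A_k=\pi_k$, $B_{k\tau_k}=1$, and $\E B_{kb}=q_k$ for $b\ne\tau_k$.

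We check that every $\tau$ gives an admissible model. By \eqref{sparse}, the $k$th block of $\mu$ has $C^{\lceil\alpha\rceil}$ norm at most $C2^{-k}$, so (A.1) holds. Also $0\le\mu\le1$. Almost surely only finitely many $A_k$ are nonzero, so $Z$ is continuous.

Next, $\|X\|_\infty=\max_kA_kH_k$, whence $\E\|X\|_\infty^2\le\sum_k1/\ell_k<\infty$. For $u\ge1$, let $k$ be the first index with $H_k>u$. Since $|Z|\le\max(X,1)$ and $u<H_k\le n_k$,
\[
\PP(\|Z\|_\infty>u)\le\sum_{l\ge k}\pi_l\le2\pi_k=\frac2{H_k^2\ell_k}\le\frac2{u^2\ell(u)} .
\]

For (A.2), let $(g_{kb})$ be a centered Gaussian family with the covariances of $(A_kH_kB_{kb})$. The variance of $g_{kb}$ is at most $1/\ell_k$ if $b=\tau_k$, and at most $q_k/\ell_k$ otherwise. Thus
\[
\E\max_b|g_{kb}|\le\ell_k^{-1/2}+\Big(\frac{2q_k\log2N_k}{\ell_k}\Big)^{1/2}\le\ell_k^{-1/2}+Cr_{n_k}^{-1/2}\le C2^{-k}.
\]
The series $\sum_k\sum_bg_{kb}\varphi_{kb}$ converges uniformly almost surely. Its sum is a continuous version of $\G(0,R)$.

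\medskip\noindent{\it The index $\tau_k$ cannot be recovered from $n_k$ curves.} Draw the $\tau_k$ independently and uniformly. Fix $k$ and observe $n_k$ copies of $X$. Call a curve {\it active} if its $A_k$ equals 1, and let $L$ be the number of active curves. Call $b$ a {\it candidate} if $B_{kb}=1$ in every active curve.

As a function of $\tau_k$, the likelihood of the $k$th block is constant on the candidates and zero elsewhere. The other blocks are independent of this block and of $\tau_k$. Given the data, $\tau_k$ is therefore uniform on the candidates.

Given $L$, the number of candidates is one plus a binomial variable with parameters $N_k-1$ and $q_k^L$. The conditional mean of its reciprocal is at most $1/(N_kq_k^L)$. The variable $L$ is binomial with mean $\Lambda_k$. By Chebyshev's inequality and \eqref{par}, any guess of $\tau_k$ is correct with probability at most
\[
\PP(L>2\Lambda_k)+\frac1{N_kq_k^{2\Lambda_k}}\le\frac1{\Lambda_k}+n_k^{-\epsilon_0/2}\to0 .
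\]
Let $\widehat\tau_k$ be the first maximizer of $b\mapsto\check\mu_{n_k}(z_{kb})$. By Fatou's lemma, there is a fixed $\tau$ for which $\liminf_k\PP_\tau(\widehat\tau_k=\tau_k)=0$.

Finally, $\mu(z_{kb})$ equals $\pi_kH_k$ for $b=\tau_k$, and equals $q_k\pi_kH_k\le\pi_kH_k/16$ otherwise. So $\|\check\mu_{n_k}-\mu\|_\infty<\pi_kH_k/4$ implies $\widehat\tau_k=\tau_k$. In view of \eqref{par}, part (a) holds with $c=(\epsilon_0/128)^{1/2}$. \qed

\medskip
To obtain the claim in Remark 2, let $0\le a<a'<1$ and take $\ell(u)=(\log u)^{a'}$ for $u\ge e$. By \eqref{par} and \eqref{sparse}, the process just constructed satisfies
\[
\E\{\|Z\|_\infty^2\log^a(2+\|Z\|_\infty)\}\le C+C\sum_k\ell_k^{a/a'-1}<\infty .
\]

\section{Proof of Theorem \ref{thm:lin}}

By \eqref{bias}, we may replace $\mu$ by $\mu_n$ throughout. Then \eqref{negl} reads $\max_i\|\xi_i\|_\infty=o_P(\sqrt n)$. Lemma \ref{lem:w} and H\"older's inequality give $|\xi_1(x)|^q\le C\sum_j|W_j(x)|\,|Z_1(x_j)+\varepsilon_{1j}|^q$. Hence
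\begin{equation}\label{qmom}
\sup_x\E|\xi_1(x)|^q\le C,\qquad\E\|\xi_1\|_\infty^q\le C/|h| .
\end{equation}
The second bound and Markov's inequality show that $n^{q/2-1}|h|\to\infty$ implies \eqref{negl}. When $q>2+d/\alpha$, this condition is met by $h_v=\epsilon_nn^{-1/(2\alpha)}$ with $\epsilon_n\to0$ slowly.

\medskip\noindent{\it Sufficiency.} Regard $\nu_\infty=\sqrt n(\hm-\mu_n)$ as a function on $[0,1]^d$. The variables $n^{-1/2}\sum_i(Z_i(x_j)+\varepsilon_{ij})$ have bounded variances. The Lipschitz bound of Lemma \ref{lem:w} therefore gives
\[
\E\|\nu_\infty-\I\nu_\infty\|_\infty\le\frac C{m|h|\min_vh_v}.
\]
Since $\hm$ does not depend on $\kappa$, we may take $\kappa$ so large that this tends to zero.

By \eqref{qmom}, $\beta_0\le C\sqrt n\,T_0^{1-q}\to0$. With $L(t)$ as in the proof of Lemma \ref{lem:med} and a large fixed integer $L_0$, we also have
\[
\PP\big(\max_tL(t)\ge L_0\big)\le N\big(CnT_0^{-q}\big)^{L_0}\to0 .
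\]
So, with probability tending to one,
\[
\|\nu_\infty-\nu_0\|_\T\le L_0\,n^{-1/2}\max_i\|\xi_i\|_\infty+\beta_0 .
\]
Under \eqref{negl} the right side is $o_P(1)$, and \eqref{base} gives the result.

\medskip\noindent{\it Necessity.} Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and put $\chi_i=\xi_i-\xi_i'$. The sequence $n^{-1/2}\sum_i\chi_i$ is tight. L\'evy's inequality for independent symmetric vectors (Ledoux and Talagrand, 1991, Proposition 2.3), applied to the seminorm $\omega(\cdot,\delta)$, gives
\[
\PP\Big(\max_i\omega(\chi_i,\delta)>\epsilon\sqrt n\Big)\le2\,\PP\Big(\omega\Big(\sum_i\chi_i,\delta\Big)>\epsilon\sqrt n\Big).
\]
The upper limit in $n$ of the right side tends to zero with $\delta$. At each point $x$ of a finite $\delta$-net, $\max_i|\chi_i(x)|=o_P(\sqrt n)$ by \eqref{qmom}. Thus $\max_i\|\chi_i\|_\infty=o_P(\sqrt n)$. Now choose $(i,x)$, as a measurable function of $\xi_1,\dots,\xi_n$, to maximize $|\xi_i(x)|$. By independence $\xi_i'(x)=O_P(1)$, and \eqref{negl} follows. \qed

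\section{Proofs of Theorem \ref{thm:scb} and Corollary \ref{cor:gof}}

We have $\|\E\zeta_{10}\|_\T\le\eta_n$, so Lemma \ref{lem:med} and \eqref{base} give $\|\theta_0-\mu_n\|_\T=o_P(1)$. Using Lemma \ref{lem:med} again, we get, uniformly on $\T$,
\[
\widehat\sigma=\Big(\frac1n\sum_i\zeta_{i0}^2\Big)^{1/2}+o_P(1),\qquad
\nu^*=\frac1{\sqrt n}\sum_ig_i\zeta_{i0}+o_P(1).
\]
Apply \eqref{bennett} at each node to $\zeta_{i0}^2-\E\zeta_{i0}^2$, with $b=T_0^2$, $\varsigma=CT_0$, $s=1$ and $u=\log(nN)$. This shows that $\|n^{-1}\sum_i\zeta_{i0}^2-\E\zeta_{10}^2\|_\T=O_P((\log n)^{-1/2})$. With \eqref{ui} and the continuity of $\sigma$, we conclude that $\|\widehat\sigma-\sigma\|_\infty=o_P(1)$.

The vectors $g_i\zeta_{i0}$ have the same bound and the same $L_2$ increments as $\zeta_{i0}$. The proof of \eqref{base} thus shows that $\nu^*$ is tight. Let $\nu^{**}$ be built from a second, independent set of signs $g_i'$. The processes $g_iZ_i$ and $g_i'Z_i$ are uncorrelated and have covariance $R$. Hence $(\nu^*,\nu^{**})$ converges weakly to a pair of independent copies of $G$.

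Let $F$ be the distribution function of $\|G/\sigma\|_\infty$. The support of $G/\sigma$ is a nonzero closed linear subspace, so $F$ is strictly increasing on $[0,\infty)$ and $F(0)=0$. The supremum of a Gaussian process has no atom to the right of the left end of its support (Tsirelson, 1975), so $F$ is continuous.

Let $F_n$ be the distribution function of $\|\nu^*/\widehat\sigma\|_\infty$ given the data. The joint convergence above gives $\E F_n(y)\to F(y)$ and $\E F_n(y)^2\to F(y)^2$. Thus $F_n(y)\to F(y)$ in probability for every $y$, and $c_\gamma\to F^{-1}(1-\gamma)$ in probability. Theorem \ref{thm:main} and Slutsky's lemma give the coverage. The quantities $\tm-\I\mu_n$, $\widehat\sigma$ and $c_\gamma$ depend on the data only through the $\xi_i$, which do not involve $\mu$. Uniformity in $\mu$ therefore follows from \eqref{bias}.

For the corollary, $P$ is a bounded operator on $C([0,1]^d)$, and $G-PG$ is not almost surely zero. The same argument shows that $c_\gamma'$ converges to the $(1-\gamma)$-quantile of $\|G-PG\|_\infty$. Along any bounded sequence of means, $\sqrt n(\tm-P\tm)-\sqrt n(\mu-P\mu)$ converges weakly to $G-PG$. Both claims follow. \qed

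\section*{References}
\begin{description}
\item Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.
\item Bartlett, P. L., Boucheron, S. and Lugosi, G. (2002). Model selection and error estimation. {\it Mach. Learn.} {\bf 48}, 85--113.
\item Bastian, P. (2026). Fair confidence bands for rough functional data. arXiv:2612.14908.
\item Bastian, P. and Kutta, T. (2026). Simultaneous inference for partially observed functional time series. arXiv:2606.31269.
\item Berger, M., Hermann, P. and Holzmann, H. (2025). From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. {\it Bernoulli} {\bf 31}. Numbering as in arXiv:2306.04550.
\item Cao, G., Yang, L. and Todem, D. (2012). Simultaneous inference for the mean function based on dense functional data. {\it J. Nonparametr. Stat.} {\bf 24}, 359--377.
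\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 48}, 1148--1185.
\item Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. {\it Statist. Sinica} {\bf 21}, 1735--1765. Numbering as in arXiv:0908.1980.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. {\it Ann. Statist.} {\bf 44}, 2695--2725.
\item Gin\'e, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. {\it Probab. Theory Related Fields} {\bf 141}, 333--387.
\item Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\it Ann. Statist.} {\bf 39}, 1608--1632.
\item Kock, A. B. and Preinerstorfer, D. (2025). High-dimensional Gaussian and bootstrap approximations for robust means. Preprint.
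\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces.} Springer, Berlin.
\item Liu, M. and Lopes, M. E. (2024). Robust max statistics for high-dimensional inference. arXiv:2409.16683.
\item Mendelson, S. and Zinn, J. (2006). Modified empirical CLT's under only pre-Gaussian conditions. arXiv:math/0612703.
\item Pisier, G. and Zinn, J. (1978). On the limit theorems for random variables with values in the spaces $L_p$ $(2\le p<\infty)$. {\it Z. Wahrsch. Verw. Gebiete} {\bf 41}, 289--304.
\item Radulovi\'c, D. and Wegkamp, M. (2000). Weak convergence of smoothed empirical processes: beyond Donsker classes. In {\it High Dimensional Probability II}, 89--105. Birkh\"auser, Boston.
\item Resende, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085.
\item Talagrand, M. (2014). {\it Upper and Lower Bounds for Stochastic Processes.} Springer, Heidelberg.
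\item Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. {\it Theory Probab. Appl.} {\bf 20}, 847--856.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes.} Springer, New York.
\end{description}

\end{document}
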